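# The Johnson-Lindenstrauss Cut Sketch Is Optimal in |S| but Not in ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocki, Blum, Datta and Sheffet showed how to publish an $(\epsilon,\delta)$-differentially private sketch of an $n$-node graph with weights in $[0,1]$. From it, any predetermined cut $(S,\bar S)$ can be estimated with a small multiplicative error and an additive error of roughly $|S|/\epsilon$. We determine how far this bound can be improved.

Fix the multiplicative error and the failure probability to be small positive constants. Let $\epsilon\le1$ and $\delta\le 1/n^2$, and let $s$ lie between a large constant and $n/2$. We prove that the optimal additive error on sets of at most $s$ nodes is
$$\min\Big\{sn,\ \frac{\sqrt s}{\epsilon}+\frac{s}{\epsilon^{2/3}}\Big\},$$
up to a factor of $O(\log^{1/3}(1/\delta))$. Thus the error on large cuts must be linear in $|S|$, but its dependence on privacy is $\epsilon^{-2/3}$.

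The upper bound is attained in polynomial time. It rests on a deterministic spectral approximation of a graph that barely moves, in Frobenius norm, when an edge changes. The lower bound plants an empty cut about which a private release can carry only a constant amount of information.

## 1 Introduction

A curator holds a sensitive graph and publishes a single differentially private summary of it. Later, a user picks a set of nodes $S$, without looking at the summary, and asks for the weight $\Phi_G(S)$ of the edges leaving $S$. Blocki, Blum, Datta and Sheffet [BBDS12] showed that a Johnson-Lindenstrauss (JL) projection of the graph makes a good summary. For each $S$, with probability $1-\nu$, it yields the estimate
$$(1\pm\eta)\,\Phi_G(S)\ \pm\ \tilde O\big(|S|\sqrt{\ell}/\epsilon\big),\qquad \ell=\ln(1/\nu).$$
The additive error does not depend on the size of the graph, and taking $\nu\approx1/k$ handles any $k$ predetermined queries.

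Later work has concentrated on approximating all cuts at once, where the optimal error for weighted graphs is now known to be of order $n\log n/(\eta\epsilon)$ for a wide range of parameters [EKK+26, LM26]. This does not settle the problem of [BBDS12]. The lower bounds for all cuts use queries chosen after seeing the output, and a sketch is allowed to fail on such queries. The upper bounds, like that of JL, all pay a factor of $1/\epsilon$.

We give a new algorithm and a matching lower bound for the original problem, in which weights lie in $[0,1]$. On a set of $s\ge\ell$ nodes, our algorithm has additive error
$$O\bigg(s\Big(\frac{\ell\,\ln(1/\delta)}{\eta\,\epsilon^{2}}\Big)^{1/3}+\frac{\sqrt{s\ell}}{\epsilon}\bigg).$$
For the lower bound, suppose that $\epsilon\le1$, $\nu\le1/10$, $\eta\le 1/2$ and $\delta\le1/n^2$, and that $s\le n/2$ is at least a large constant times $\ell$. We determine the optimal error, up to a factor of $O(\ln^{1/3}(1/\delta))$, in two regimes (Theorem 4.5).

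* For constant $\eta>0$ and $\ell\le1/\epsilon$, the better of our algorithm and the trivial answer $0$ is optimal for every such $s$.
* For any $\eta\ge 0$, if $s\ge4\ell/\epsilon^2$ and $\ell\le1/(\eta^2\epsilon)$, the optimal error is $s\cdot\min\{\sqrt\ell/\epsilon,\ (\ell/\eta\epsilon^2)^{1/3}\}$.

Under concentrated differential privacy the logarithmic gap disappears, and both results are tight up to constants. The lower bounds use only unweighted graphs. Already for $\epsilon=1$ and $\nu=1/10$, they show that the factor $|S|$ in [BBDS12] is necessary.

**Our technique.** The exponent $2/3$ can be seen on a disjoint union of cliques of size $g$. Ignoring the edges altogether costs $sg$. Alternatively, add self-loops, so that the adjacency matrix satisfies $A=A^2/g$. Among graphs of maximum degree $g$, one edge changes $A^2/g$ by only $O(1/\sqrt g)$ in Frobenius norm. Publishing $A^2/g$ with Gaussian noise therefore costs about $s/(\epsilon\sqrt g)$. The better of the two options is at its worst when $g=\epsilon^{-2/3}$.

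A general graph needs a substitute for $A^2/g$. Let $L$ be its Laplacian. For any $w>0$ we construct a matrix $F$ with
$$|x^{\mathsf T}(A-F)x|\le\eta\, x^{\mathsf T}(L+wI)x\quad\text{for all }x,$$
such that one edge changes $F$ by $O(1/(\eta\sqrt w))$. We first use a regularized projection to obtain a stable matrix whose error is an $\eta$ fraction of the *degrees*. That is not enough, since a set of high-degree nodes may have a tiny cut. We then multiply the error on both sides by a filter that converts degrees into the Laplacian. The natural filter, which subtracts from each node the average of its neighbors, has unbounded norm on irregular graphs. We use a resolvent tuned separately to the degree of each node.

For the lower bound, each of many "users" attaches to a random group of $g$ nodes. We give the groups random signs and give each user the sign of her group. This defines an empty cut. A private release can tilt the probability that a user chose any given group by a relative amount of about $\epsilon g$. But the release is made without knowing the signs, so with $r$ groups these tilts mostly cancel, and leave a bias of $\epsilon g/\sqrt r$ on the user's sign. Summing the squared biases over $s\approx rg$ users gives about $\epsilon^2g^3$ units of information. When $g\ll\epsilon^{-2/3}$, this is too little to tell the empty cut from a random one.

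**Organization.** Section 2 fixes notation. Section 3 presents the algorithm. Section 4 proves the lower bounds, derives the optimal error, and compares it with other algorithms. Section 5 lists open problems. Two facts from linear algebra are proved in Appendix A.

### 1.1 Related Work

Private cut-queries were studied by Gupta, Roth and Ullman [GRU12] and in [BBDS12]. The error $\tilde O(|S|\sqrt\ell/\epsilon)$ can also be obtained with no multiplicative error, by adding independent noise to the entries of the Laplacian in the manner of Dwork et al. [DTTZ14]. To our knowledge this was the best bound for predetermined cuts at constant $\nu$, and no lower bound linear in $|S|$ was known in that setting when multiplicative error is allowed. Without privacy, Andoni et al. [ACK+16] showed that preserving each cut takes less space than preserving all cuts.

For all cuts, Eliáš, Kapralov, Kulkarni and Lee [EKKL20] gave nearly tight bounds on purely additive error. With multiplicative error, the additive error of efficient algorithms was reduced to $n^{5/4+o(1)}$ [ACD+25], then to $n^{13/12+o(1)}$ [FLP+26], and then to $\tilde O(n/\eta\epsilon)$ [EKK+26]. Liu and Meng [LM26] obtained the tight bound quoted above.

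We borrow several ideas. The low sensitivity of $A^2$ on bounded-degree graphs is the basis of the "square amplifier" of Fan et al. [FLP+26]. The factor $(\eta\epsilon^2)^{-1/3}$ also occurs in their all-cuts bound $\tilde O(n/\epsilon+(n^2|E|/\eta\epsilon^2)^{1/3})$, next to a term linear in $1/\epsilon$. We stabilize a semidefinite program with a log-determinant term, as in [EKKL20]. Our bound on the norm of the filter is a special case of the maximal inequality for symmetric Markov semigroups (see [Ste61]), proved by the classical $TT^*$ argument.

Random bipartite graphs of degree about $\eta^{-2}$, with signs chosen randomly on one side and greedily on the other, appear in the lower bound of [LM26]. We replace their heavy edges by groups of nodes, and reconstruction by a bound on the information about a single query. That bound is related to the extractor argument of McGregor et al. [MMP+10] and to the information inequalities of Duchi, Jordan and Wainwright [DJW13].

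## 2 Basic Definitions, Preliminaries and Notations

**Privacy and utility.** We use the model of [BBDS12]. An input is a graph $G$ on $n$ nodes with edge weights in $[0,1]$. Two graphs are *neighbors* if they differ in the weight of one edge. An algorithm is *$(\epsilon,\delta)$-differentially private* if for all neighbors $G,G'$ and all events $\mathcal E$,
$$\Pr[\mathsf{ALG}_G\in\mathcal E]\le e^\epsilon\Pr[\mathsf{ALG}_{G'}\in\mathcal E]+\delta .$$
All algorithms are non-interactive: the output $\mathsf{ALG}_G$ determines an answer $\mathsf{ALG}_G(S)$ for every set $S$. Any coins used in answering are regarded as part of the output.

**Definition 2.1.** An algorithm gives an *$(\eta,\tau,\nu)$-approximation for $s$-cuts* if for every $G$ and every nonempty $S$ with $|S|\le s$,
$$\Pr\big[\,|\mathsf{ALG}_G(S)-\Phi_G(S)|\le\eta\,\Phi_G(S)+\tau\,\big]\ge1-\nu .$$
We write $\tau^*$ for the infimum of such $\tau$ over all $(\epsilon,\delta)$-differentially private algorithms.

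Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, $0\le\eta\le1/2$, $0<\nu\le1/10$, and $\ell=\ln(1/\nu)$.

We use the following standard facts [DR14].

* Adding $\mathrm{Lap}(\Delta/\epsilon)$ noise to each coordinate of a function of $\ell_1$-sensitivity $\Delta$ is $(\epsilon,0)$-private.
* For $\epsilon<1$, adding $\mathcal N(0,\sigma^2)$ noise with $\sigma\ge\Delta\sqrt{2\ln(2/\delta)}/\epsilon$ to each coordinate of a function of $\ell_2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-private.
* Privacy parameters add under composition. For graphs that differ on $j$ edges, the privacy inequality holds with parameters $(j\epsilon,\ je^{j\epsilon}\delta)$.

**Matrices.** The adjacency matrix of $G$ is $A$, the weighted degree of $u$ is $\deg(u)$, and the Laplacian is $L=\mathrm{diag}(\deg(u))-A$. Thus $\Phi_G(S)=\mathbf 1_S^{\mathsf T}L\mathbf 1_S$. For a matrix $M$, we write $M_u$ for its $u$-th row, $\|M\|$ for its operator norm, and $\|M\|_F$ for its Frobenius norm. Since weights are at most $1$,
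$$\|A_u\|^2\le\deg(u).\tag{1}$$

**Information.** Logarithms are natural. The mutual information $I(U;V)$ is the KL-divergence of the joint law of $(U,V)$ from the product of its marginals. We use the inequality $\mathrm{KL}(P\|P')\le\chi^2(P\|P')=\mathbb E_{P'}(P/P'-1)^2$.

**Fact 2.2.** *If an event has probability at least $1-2\nu$ under the joint law of $(U,V)$, and at most $2\nu$ under the product of the marginals, then $I(U;V)>\ell/3$.*

*Proof.* By data processing, $I(U;V)\ge(1-4\nu)\ln\frac{1-2\nu}{2\nu}\ge0.6\ln(0.4/\nu)\ge0.36\,\ell$. ∎

## 3 Publishing a Stabilized Laplacian

In this section $\eta>0$. The algorithm publishes the degrees with Laplace noise, and a stable substitute for $A$ with Gaussian noise.

> **Algorithm 1: Outputting a Stabilized Laplacian**
>
> **Input:** a graph $G$ and parameters $\epsilon,\delta,\eta,\nu$.
>
> 1. Set $w=\Big(\dfrac{\ell\ln(2/\delta)}{\epsilon^2\eta^4}\Big)^{1/3}$ and $\sigma=\dfrac{3000\sqrt{\ln(2/\delta)}}{\epsilon\,\eta\sqrt w}$.
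> 2. Set $d_u=\deg(u)+w$, $D=\mathrm{diag}(d_u)$, and $K=D-A=L+wI$.
> 3. Among positive definite $Y_+,Y_-$ with $(Y_++Y_-)_{uu}=1/\eta$ for all $u$, minimize
> $$\tfrac12\|A-(Y_+-Y_-)\|_F^2-\tfrac w2\big(\ln\det Y_++\ln\det Y_-\big).$$
> Set $B=Y_+-Y_-$ and $E=A-B$.
> 4. Let $J$ be the matrix with rows $J_u=2K_u(K+d_uI)^{-1}$. Set $F=A-J^{\mathsf T}EJ$.
> 5. Draw iid $\xi_u\sim\mathrm{Lap}(4/\epsilon)$, and an $n\times n$ matrix $N$ of iid $\mathcal N(0,\sigma^2)$ entries.
> 6. **Return** $\tilde L=\mathrm{diag}(\deg(u)+\xi_u)-F+N$.

A user answers the query $S$ by $\mathbf 1_S^{\mathsf T}\tilde L\mathbf 1_S$.

**Theorem 3.1.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

**Theorem 3.2.** *For every $s$, Algorithm 1 gives an $(\eta,\tau,\nu)$-approximation for $s$-cuts with*
$$\tau=O\bigg(s\Big(\frac{\ell\,\ln(1/\delta)}{\eta\,\epsilon^{2}}\Big)^{1/3}+\frac{\sqrt{s\ell}+\ell}{\epsilon}\bigg).$$

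Both follow from a deterministic statement, which makes no assumption on the degrees.

**Theorem 3.3.** *For every $w>0$, the matrix $F=F(G)$ defined by steps 2–4 has the following properties.*

1. *For all $x\in\mathbb R^n$, $\ |x^{\mathsf T}(A-F)x|\le\eta\,x^{\mathsf T}Lx+\eta w\|x\|^2$.*
2. *For all neighbors $G,G'$, $\ \|F(G)-F(G')\|_F\le1000/(\eta\sqrt w)$.*

*Proof of Theorem 3.2 based on Theorem 3.3.* The error on $S$ is
$$\mathbf 1_S^{\mathsf T}(A-F)\mathbf 1_S+\mathbf 1_S^{\mathsf T}N\mathbf 1_S+\sum_{u\in S}\xi_u .$$
The first term is at most $\eta\Phi_G(S)+\eta ws$ in absolute value. The second is a centered Gaussian of standard deviation at most $\sigma s$, so with probability $1-\nu/2$ it is $O(\sigma s\sqrt\ell)$. This is $O(\eta ws)$, because $\sigma\sqrt\ell=3000\,\eta w$. By Bernstein's inequality, the third is $O((\sqrt{s\ell}+\ell)/\epsilon)$ with probability $1-\nu/2$. Substituting $w$ gives the bound. ∎

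*Proof of Theorem 3.1 based on Theorem 3.3.* The degree vector has $\ell_1$-sensitivity $2$, so its noisy version is $(\epsilon/2,0)$-private. By part 2 and the choice of $\sigma$, the matrix $F-N$ is $(\epsilon/2,\delta)$-private. The output is a function of these two releases. ∎

It remains to prove Theorem 3.3. Fix two nodes $a\ne b$, and let the weight of the edge $(a,b)$ vary in $[0,1]$. A dot denotes the derivative with respect to this weight. Thus
$$\dot A=e_ae_b^{\mathsf T}+e_be_a^{\mathsf T},\qquad \dot K=(e_a-e_b)(e_a-e_b)^{\mathsf T},$$
and $\dot d_u$ is $1$ for $u\in\{a,b\}$ and $0$ otherwise.

We need two facts, both proved in Appendix A. The first says that $B$ is stable and approximates $A$ relative to the degrees.

**Fact 3.4.** *The minimizer in step 3 is unique and depends smoothly on $A$. Moreover:*

* *(i) $-\eta D\preceq E\preceq\eta D$;*
* *(ii) $\|E_u\|^2\le2d_u$ for all $u$;*
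* *(iii) $\|\dot B\|_F\le\sqrt2/(\eta\sqrt w)$.*

The second describes the filter. Let $X$ be the matrix with rows $X_u=d_u\,e_u^{\mathsf T}(K+d_uI)^{-1}$, so that $J=2(I-X)$.

**Fact 3.5.** *The entries of $X$ are nonnegative. Moreover:*

* *(i) $J^{\mathsf T}DJ\preceq K$;*
* *(ii) $\|J\|\le18$;*
* *(iii) $\sum_uX_{uv}/\sqrt{d_u}\le1/\sqrt w$ for all $v$.*

*Proof of Theorem 3.3.* Part 1 follows from item (i) of the two facts:
$$|x^{\mathsf T}(A-F)x|=|(Jx)^{\mathsf T}E(Jx)|\le\eta\,(Jx)^{\mathsf T}D(Jx)\le\eta\,x^{\mathsf T}Kx .$$

For part 2 it suffices to bound $\|\dot F\|_F$, since the weight changes by at most $1$. Using $\dot E=\dot A-\dot B$,
$$\dot F=\big(\dot A-J^{\mathsf T}\dot AJ\big)+J^{\mathsf T}\dot BJ-\big(\dot J^{\mathsf T}EJ+J^{\mathsf T}E\dot J\big).\tag{2}$$
We bound the three terms in order.

In the first term the edge itself cancels. Let $T=I-J$. Then
$$T_u=e_u^{\mathsf T}(d_uI-K)(K+d_uI)^{-1}=A_u(K+d_uI)^{-1}.$$
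By (1), $\|T_u\|\le\sqrt{\deg(u)}/(\deg(u)+w)\le1/(2\sqrt w)$. The only nonzero rows of $\dot AT$ are $T_b$ and $T_a$, so $\|\dot AT\|_F\le1/\sqrt{2w}$. Since
$$\dot A-J^{\mathsf T}\dot AJ=T^{\mathsf T}\dot A+J^{\mathsf T}\dot AT,$$
the first term has Frobenius norm at most $19/\sqrt{2w}\le14/\sqrt w$.

The second term has Frobenius norm at most $18^2\|\dot B\|_F\le459/(\eta\sqrt w)$.

For the third term, differentiate the identity $J_u(K+d_uI)=2K_u$. As $2e_u^{\mathsf T}-J_u=2X_u$, we get
$$\dot J_u=\big(2X_u\dot K-\dot d_uJ_u\big)(K+d_uI)^{-1}.$$
We have $\|J_u\|\le2\|K(K+d_uI)^{-1}\|\le 2$ and $\|X_u\dot K\|\le\sqrt2(X_{ua}+X_{ub})$. Hence
$$\|\dot J_u\|\le\frac{2\sqrt2\,(X_{ua}+X_{ub})+2\dot d_u}{d_u}.$$
Write $\dot J^{\mathsf T}E$ as the sum of the rank-one matrices $\dot J_u^{\mathsf T}E_u$. Facts 3.4(ii) and 3.5(iii) give
$$\|\dot J^{\mathsf T}E\|_F\le\sum_u\|\dot J_u\|\sqrt{2d_u}\le\sum_u\frac{4(X_{ua}+X_{ub})+2\sqrt2\,\dot d_u}{\sqrt{d_u}}\le\frac{8+4\sqrt2}{\sqrt w}\le\frac{14}{\sqrt w}.$$
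So the third term of (2) has Frobenius norm at most $2\cdot18\cdot14/\sqrt w=504/\sqrt w$. In total, $\|\dot F\|_F\le977/(\eta\sqrt w)$. ∎

**Comment.** Algorithm 1 runs in polynomial time, with the usual conventions on real arithmetic and sampling. Step 3 is a convex program, whose value the ellipsoid method approximates to any inverse-polynomial accuracy. Because of the quadratic term, a feasible point within $\zeta^2/2$ of the optimal value determines $B$ up to $\zeta$ in Frobenius norm. It therefore determines $F$ up to $324\zeta$. For inverse-polynomial $\zeta$, this is absorbed by the gap between $977$ and $1000$ and by the constant in Theorem 3.2. We have not tried to optimize constants.

## 4 Hiding a Sparse Cut

### 4.1 The Lower Bounds

Let $c_0=1/(2\cdot10^5)$. Throughout Section 4 we assume that
$$\ell/c_0\le s\le n/2 .\tag{3}$$
We prove one lower bound for each term of Theorem 3.2. Both hold even if accuracy is required only on unweighted bipartite graphs.

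**Theorem 4.1.** *Assume (3). Let $g\ge1$ be an integer and $t\ge1$ an odd integer such that*
$$\epsilon g\le1,\qquad\epsilon^2g^3t\le\ell,\qquad gt\le s/4,\qquad\delta\le\ell/(gs).$$
*If $t=1$ or $\eta\sqrt t\le1/20$, then $\tau^*\ge c_0\,sg\sqrt t$.*

**Theorem 4.2.** *Assume (3). Let $1\le g\le n/2$ be an integer such that $\epsilon^2g^2s\le\ell$ and $\delta\le\ell/(gs)$. Then $\tau^*\ge c_0\,sg$.*

Set $m=\lfloor s/2500\rfloor$. By (3), $m\ge s/5000$ and $m\ge72\ell$. We now describe the instance for Theorem 4.1.

**The graph.** Let $r$ be the largest even integer not exceeding $s/(2gt)$. Then $r\ge2$ and $r\ge s/(4gt)$. Take $m$ nodes, called *users*. For each pair $(i,j)\in[t]\times[r]$, take a separate *group* of $g$ further nodes. This uses at most $s$ nodes, and all other nodes are isolated.

Each user $u$ picks $c_{u,1},\dots,c_{u,t}\in[r]$ independently and uniformly. For each $i$, she is joined to all nodes of the group $(i,c_{u,i})$. Call the resulting graph $G(c)$.

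**The query.** Independently of $c$ and of each other, pick uniformly random *balanced* maps $y_1,\dots,y_t:[r]\to\{\pm1\}$, that is, maps whose values sum to zero. For $x\in\{\pm1\}^m$, let $S(x,y)$ consist of the users with $x_u=1$ and the groups $(i,j)$ with $y_i(j)=1$. This set is nonempty and has at most $s$ nodes. With $z_{u,i}=y_i(c_{u,i})$ and $Z_u=\sum_iz_{u,i}$,
$$\Phi_{G(c)}(S(x,y))=\frac g2\Big(mt-\sum_ux_uZ_u\Big).\tag{4}$$
Given $y$, the $z_{u,i}$ are iid uniform signs. From now on, $x$ denotes the *planted* vector $x_u=\mathrm{sign}(Z_u)$. It is uniform on $\{\pm1\}^m$.

**Claim 4.3.** *Under the assumptions of Theorem 4.1, let $\mathcal T$ be the output on $G(c)$ of any $(\epsilon,\delta)$-differentially private algorithm with finite range. Then $I(x;\mathcal T,y)<\ell/3$.*

*Proof of Theorem 4.1 based on Claim 4.3.* Suppose that a private algorithm achieves $\tau<c_0sg\sqrt t$. Then $\tau<gm\sqrt t/40$. Let $x'$ be uniform on $\{\pm1\}^m$ and independent of everything else. We show that the algorithm tells $S(x,y)$ from $S(x',y)$.

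Since $\mathbb EZ_u^2=t$ and $\mathbb EZ_u^4\le3t^2$, Hölder's inequality gives $\mathbb E|Z_u|\ge\sqrt{t/3}$. Apply the bounded differences inequality to the $mt$ signs $z_{u,i}$, with deviation $m\sqrt t/6$. It gives $\sum_u|Z_u|\ge0.4\,m\sqrt t$, except with probability $e^{-m/72}\le\nu$. By Hoeffding's inequality, $\sum_ux'_uZ_u\le0.2\,m\sqrt t$, except with probability $e^{-m/50}\le\nu$. So by (4), each of the following holds with probability at least $1-\nu$:
$$\Phi_{G(c)}(S(x,y))\le\Phi_0:=\tfrac{gm}2(t-0.4\sqrt t),\qquad \Phi_{G(c)}(S(x',y))\ge\Phi_1:=\tfrac{gm}2(t-0.2\sqrt t).$$
If $t=1$ the planted cut is always empty, and we take $\Phi_0=0$ instead.

In both cases,
$$(1+\eta)\Phi_0+\tau<(1-\eta)\Phi_1-\tau.\tag{5}$$
Indeed, if $t=1$ then $(1-\eta)\Phi_1\ge gm/5>2\tau$. If $t>1$ then $\Phi_1-\Phi_0=gm\sqrt t/10$, while $\eta(\Phi_0+\Phi_1)\le\eta gmt\le gm\sqrt t/20$ and $2\tau<gm\sqrt t/20$.

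Let $\mathcal T$ be the family of sets whose answer is at most the left side of (5). This is a private output with finite range. The coins of the algorithm are independent of $(c,y,x')$, so Definition 2.1 applies conditionally on these variables. Therefore
$$\Pr[S(x,y)\in\mathcal T]\ge1-2\nu,\qquad\Pr[S(x',y)\in\mathcal T]\le2\nu .$$
The law of $(x',(\mathcal T,y))$ is the product of the marginals of $(x,(\mathcal T,y))$. Fact 2.2 gives $I(x;\mathcal T,y)>\ell/3$, which contradicts Claim 4.3. ∎

Privacy enters the proof of Claim 4.3 only through the following fact.

**Fact 4.4.** *Let $P_1,\dots,P_r$ be distributions on a finite set, with average $\bar P$. Suppose that $P_j(\mathcal E)\le e^\beta P_{j'}(\mathcal E)+\delta'$ for all $j,j'$ and all events $\mathcal E$, where $0\le\beta\le2$. Then $\chi^2(P_j\|\bar P)\le21\beta^2+4r\delta'$ for every $j$.*

*Proof.* Let $\rho=P_j/\bar P\in[0,r]$, and take expectations under $\bar P$. By averaging, the assumed inequality holds between $P_j$ and $\bar P$ in both directions. Applying it to the events $\{\rho>e^\beta\}$ and $\{\rho<e^{-\beta}\}$ gives $\mathbb E(\rho-e^\beta)_+\le\delta'$ and $\mathbb E(e^{-\beta}-\rho)_+\le\delta'$.

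Let $h$ be the distance from $\rho$ to the interval $[e^{-\beta},e^\beta]$. Then $h\le r$ and $\mathbb Eh\le2\delta'$, so $\mathbb Eh^2\le2r\delta'$. Also $|\rho-1|\le e^\beta-1+h\le3.2\beta+h$. Hence $\mathbb E(\rho-1)^2\le2(3.2\beta)^2+4r\delta'$. ∎

*Proof of Claim 4.3.* We reduce first to one user, and then to one of her choices.

Let $c_{-u}$ denote the choices of all users other than $u$. The sign $x_u$ is independent of $c_{-u}$, and the other signs are functions of $(y,c_{-u})$. By the chain rule,
$$I(x;\mathcal T,y)\le\sum_uI(x_u;\mathcal T,y,x_1,\dots,x_{u-1})\le\sum_uI(x_u;\mathcal T,y\mid c_{-u}).\tag{6}$$
Fix $u$ and a value of $c_{-u}$, and write $c_i=c_{u,i}$ and $z_i=z_{u,i}$. Let $b=\mathbb E[x_u\mid\mathcal T,y]$. The prior of $x_u$ is uniform, so bounding KL by $\chi^2$ shows that the information about $x_u$ is at most $\mathbb E\,b^2$.

Expand the majority function in the Fourier basis:
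$$x_u=\sum_{\emptyset\ne U\subseteq[t]}\alpha_U\prod_{i\in U}z_i,\qquad\sum_U\alpha_U^2=1 .$$
Since $y$ is independent of $(c,\mathcal T)$, we have $b=\sum_U\alpha_Ub_U$, where
$$b_U=\mathbb E\Big[\prod_{i\in U}z_i\,\Big|\,\mathcal T,y\Big]=\sum_{c_1,\dots,c_t}\Pr[c_1,\dots,c_t\mid\mathcal T]\prod_{i\in U}y_i(c_i).$$
Replacing $y_i$ by $-y_i$ preserves the law of $(\mathcal T,y)$. It negates $b_U$ if $i\in U$ and leaves it unchanged otherwise. So the $b_U$ are orthogonal, and
$$\mathbb E\,b^2=\sum_U\alpha_U^2\,\mathbb E\,b_U^2\le\max_{U\neq\emptyset}\mathbb E\,b_U^2 .$$
Fix $U$ and some $i\in U$, and let $c_{-i}$ denote the user's other choices. Together with $y$, they determine all of her signs except $z_i$. By Jensen's inequality,
$$\mathbb E\,b_U^2\le\mathbb E\big(\mathbb E[z_i\mid\mathcal T,y,c_{-i}]\big)^2.\tag{7}$$

Now fix $c_{-i}$ as well. Let $P_j$ be the law of $\mathcal T$ when $c_i=j$, and let $v_j=P_j(\mathcal T)/\bar P(\mathcal T)-1$. The posterior probability that $c_i=j$ is $(1+v_j)/r$. As $y_i$ is balanced, the inner expectation in (7) equals $\frac1r\sum_jv_jy_i(j)$.

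We have $\sum_jv_j=0$, and $\mathbb E[y_i(j)y_i(j')]=-1/(r-1)$ for $j\ne j'$. So for fixed $\mathcal T$,
$$\mathbb E_y\Big(\sum_jv_jy_i(j)\Big)^2=\frac r{r-1}\sum_jv_j^2\le2\sum_jv_j^2 .$$
Changing $c_i$ changes $2g$ edges. Hence Fact 4.4 applies with $\beta=2\epsilon g\le2$ and $\delta'=15g\delta\ge2ge^2\delta$. Since $\mathbb Ev_j^2=\chi^2(P_j\|\bar P)$, the right side of (7) is at most
$$\frac2r\big(21\beta^2+4r\delta'\big)=\frac{168\,\epsilon^2g^2}{r}+120\,g\delta\le\frac{672\,\epsilon^2g^3t}{s}+120\,g\delta\le\frac{792\,\ell}{s}.$$
Summing in (6) over the $m\le s/2500$ users gives less than $\ell/3$. ∎

*Proof of Theorem 4.2.* Take $m$ users, one group of $g$ nodes, and an isolated node $v_0$. Each user picks a uniform $c_u\in\{1,2\}$. She is joined to the whole group if $c_u=1$, and is isolated otherwise. Let $S(c)=\{v_0\}\cup\{u:c_u=2\}$.

The cut $S(c)$ is empty. For an independent copy $c'$, the value of the cut $S(c')$ is $g$ times a $\mathrm{Binomial}(m,1/4)$ variable. It is thus at least $gm/8$, except with probability $e^{-m/32}\le\nu$.

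Suppose that a private algorithm achieves $\tau<c_0sg$, so that $\tau<gm/32$. Let $\mathcal T$ be the family of sets whose answer is at most $\tau$. Since $(1-\eta)gm/8-\tau>\tau$, we have $\Pr[S(c)\in\mathcal T]\ge1-\nu$ and $\Pr[S(c')\in\mathcal T]\le2\nu$. Fact 2.2 gives $I(c;\mathcal T)>\ell/3$.

On the other hand, Fact 4.4 applies to each user with $r=2$, $\beta=\epsilon g\le1$ and $\delta'=3g\delta$. Hence
$$I(c;\mathcal T)\le\sum_uI(c_u;\mathcal T\mid c_{-u})\le m\big(21\epsilon^2g^2+24g\delta\big)\le45\,m\ell/s<\ell/3,$$
a contradiction. ∎

**Comment.** In Theorem 4.2, and in Theorem 4.1 with $t=1$, the planted cut is empty. These bounds therefore hold even if the algorithm may overestimate cuts by an arbitrarily large factor. Some restriction on $\delta$ is necessary. Publishing each edge independently with probability $\delta$ is $(0,\delta)$-private, and by Bernstein's inequality it gives $\tau=O(\ell/\eta\delta)$.

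### 4.2 The Optimal Error and Comparison with Other Algorithms

We first recall the baseline of independent noise. Add $\mathrm{Lap}(3/\epsilon)$ noise to every degree and to the weight of every pair. This is $(\epsilon,0)$-private. Since $\Phi_G(S)=\sum_{u\in S}\deg(u)-2\sum_{\{u,v\}\subseteq S}A_{uv}$, an answer involves at most $s^2$ noise terms. Under (3) its error is $O(s\sqrt\ell/\epsilon)$, with no multiplicative error.

Below, $\tau^*\approx\Psi$ means that $\Omega(\Psi)\le\tau^*\le O(\Psi\ln^{1/3}(1/\delta))$. We read $1/\eta$ as $\infty$ when $\eta=0$.

**Theorem 4.5.** *Assume (3), and let $\delta\le1/n^2$.*

*(a) If $\eta>0$ is fixed and $\ell\le1/\epsilon$, then, with constants depending only on $\eta$,*
$$\tau^*\approx\min\Big\{sn,\ \frac{\sqrt{s\ell}}\epsilon+s\Big(\frac\ell{\epsilon^2}\Big)^{1/3}\Big\}.$$

*(b) If $s\ge4\ell/\epsilon^2$ and $\ell\le1/(\eta^2\epsilon)$, then, with absolute constants,*
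$$\tau^*\approx s\cdot\min\Big\{\frac{\sqrt\ell}\epsilon,\ \Big(\frac\ell{\eta\epsilon^2}\Big)^{1/3}\Big\}.$$

*Proof.* Every $g$ used below is at most $n$, so the condition $\delta\le\ell/(gs)$ holds.

(a) The upper bound follows from Theorem 3.2 and the algorithm that always answers $0$. For the lower bound, let $g_0=(\ell/\epsilon^2)^{1/3}$. Then $1\le g_0\le1/\epsilon$, and the sum in the statement equals $\sqrt{sg_0^3}+sg_0$.

If $s\ge4g_0$, this sum is $O(sg_0)$, and we apply Theorem 4.1 with $t=1$ and $g=\lfloor g_0\rfloor$. If $s<4g_0$, the sum is $O(\sqrt{sg_0^3})$, and $\sqrt{g_0^3/s}\ge s/8\ge1$. We then apply Theorem 4.2 with $g=\lfloor\min\{n/2,\sqrt{g_0^3/s}\}\rfloor$.

(b) Here the second term of Theorem 3.2 is $O(s)$, and both entries of the minimum are at least $1$. So the upper bound follows from Theorem 3.2 and the baseline.

For the lower bound, let $t$ be the largest odd integer not exceeding $\max\{1,\min\{1/(400\eta^2),\ \ell/\epsilon^2\}\}$, and let
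$$g=\Big\lfloor\min\big\{1/\epsilon,\ (\ell/\epsilon^2t)^{1/3}\big\}\Big\rfloor\ge1 .$$
Then $gt\le g^3t\le\ell/\epsilon^2\le s/4$, so all the conditions of Theorem 4.1 hold. Since $t=\Omega(\min\{1/\eta^2,\ \ell/\epsilon^2\})$,
$$g\sqrt t\ge\frac12\min\Big\{\frac{\sqrt t}\epsilon,\ \Big(\frac\ell{\epsilon^2}\Big)^{1/3}t^{1/6}\Big\}=\Omega\bigg(\min\Big\{\frac1{\eta\epsilon},\ \frac{\sqrt\ell}\epsilon,\ \Big(\frac\ell{\eta\epsilon^2}\Big)^{1/3}\Big\}\bigg).\tag{8}$$
When $\ell\le1/(\eta^2\epsilon)$, the first entry of the last minimum is at least the third. ∎

Table 1 compares the bounds for $k$ predetermined queries, so that $\ell\approx\log k$. Up to the dependence on $\delta$, multiplicative error starts to help on large cuts when $\eta$ exceeds $\epsilon/\sqrt\ell$. When $\ell$ reaches $1/(\eta^2\epsilon)$, the lower bound (8) reaches $1/(\eta\epsilon)$ per node. Up to $\log n$, this is the per-node error of releasing all cuts.

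| Method | Additive error on $s$ nodes | Multiplicative error? | Queries |
|---|---|---|---|
| JL [BBDS12] | $\tilde O(s\sqrt{\log k}/\epsilon)$ | yes | $k$ predetermined |
| Independent noise | $O(s\sqrt{\log k}/\epsilon)$ | no | $k$ predetermined |
| Synthetic graph [LM26] | $O(n\log n/\eta\epsilon)$ | yes | all |
| Algorithm 1 | $O\big(s(\log k/\eta\epsilon^2)^{1/3}\big)$ | yes | $k$ predetermined |
| Lower bound | $\Omega\big(s\min\{\sqrt{\log k}/\epsilon,\ (\log k/\eta\epsilon^2)^{1/3}\}\big)$ | allowed | each with $\nu\approx1/k$ |

*Table 1: Bounds in the regime of Theorem 4.5(b). Factors depending on $\delta$ are omitted. The bound of [LM26] assumes that all parameters are at least inverse-polynomial in $n$.*

**Comment.** Under concentrated differential privacy [BS16], Theorem 4.5 holds up to constants. An algorithm is $\frac{\epsilon^2}2$-zCDP if its outputs on neighbors have Rényi divergence at most $\alpha\epsilon^2/2$ at every order $\alpha>1$. Algorithm 1 satisfies this with $\ln(2/\delta)$ replaced by $1$ in step 1.

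Conversely, by group privacy for zCDP, the order-$2$ divergence between inputs that differ on $j$ edges is at most $j^2\epsilon^2$. In both uses of Fact 4.4, this gives $\chi^2(P_j\|P_{j'})\le e^{\beta^2}-1\le14\beta^2$. By convexity the same bound holds for $\chi^2(P_j\|\bar P)$, and the lower bound proofs go through unchanged.

## 5 Discussion and Open Problems

**The role of bounded weights.** The exponent $2/3$ relies, through (1), on one unit of privacy covering an entire edge. Suppose instead that weights can reach $W=\lfloor1/\epsilon\rfloor$, while neighbors still differ by at most one unit. Running an algorithm on $W\cdot G$ and dividing its answers by $W$ is then $(1,3W\delta)$-private for unweighted $G$. Under (3) and $\delta\le\epsilon/2s$, Theorem 4.1 with $g=t=1$ gives $\tau=\Omega(s/\epsilon)$. So at constant $\nu$, the bound $|S|/\epsilon$ cannot be improved for arbitrary weights.

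**The dependence on $\delta$.** We do not know whether the factor $\ln^{1/3}(1/\delta)$ is necessary. Our lower bounds also apply when $\delta=0$. Can an efficient algorithm with pure privacy reach the exponent $2/3$?

**Small cuts with small $\eta$.** Theorem 4.5 treats constant $\eta$ for small and large cuts, and general $\eta$ for large cuts. When $\eta\to0$ and $s\ll\ell/\epsilon^2$, the condition $gt\le s/4$ can become binding, and our bounds need not meet.

**Publishing a graph.** Like the JL sketch, $\tilde L$ need not be the Laplacian of a graph with nonnegative weights. Projecting it onto such Laplacians would correlate the noise terms, whose independence we use. Can a nonnegative synthetic graph achieve the error of Theorem 3.2?

## A Facts from Linear Algebra

**Proving Fact 3.4.** The feasible set in step 3 is bounded and convex, and it contains $Y_\pm=I/(2\eta)$. The objective has a positive definite Hessian, and tends to infinity as $Y_+$ or $Y_-$ becomes singular. So there is a unique minimizer, and by the implicit function theorem it is a smooth function of $A$.

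The Lagrange conditions give a diagonal matrix $\Lambda=\mathrm{diag}(\lambda_u)$ with
$$\Lambda-E=\tfrac w2Y_+^{-1},\qquad\Lambda+E=\tfrac w2Y_-^{-1}.\tag{9}$$
In particular, $-\Lambda\preceq E\preceq\Lambda$ and $\lambda_u>0$. Multiply the two equations on the right by $Y_+$ and $Y_-$ respectively, and add. This gives $\Lambda(Y_++Y_-)-EB=wI$, whose diagonal reads
$$\lambda_u/\eta=w+\langle E_u,B_u\rangle.\tag{10}$$

(i) Since $E_u+B_u=A_u$, we have $\langle E_u,B_u\rangle\le\|A_u\|^2/4$. By (1) and (10), $\lambda_u\le\eta d_u$.

(ii) Since $\lambda_u>0$, equation (10) gives
$$\|E_u\|^2\le w+\langle E_u,A_u\rangle\le w+\tfrac12\|E_u\|^2+\tfrac12\|A_u\|^2 .$$
So $\|E_u\|^2\le2w+\deg(u)\le2d_u$.

(iii) Differentiating (9) gives $\dot\Lambda\mp\dot E=-\frac w2Y_\pm^{-1}\dot Y_\pm Y_\pm^{-1}$. Take the trace inner product with $\dot Y_\pm$ and add the two equations. The terms with $\dot\Lambda$ vanish, because $\dot Y_++\dot Y_-$ has zero diagonal. With $p_\pm=\|Y_\pm^{-1/2}\dot Y_\pm Y_\pm^{-1/2}\|_F$, we obtain $\langle\dot E,\dot B\rangle=\frac w2(p_+^2+p_-^2)$. That is,
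$$\|\dot B\|_F^2=\langle\dot A,\dot B\rangle-\tfrac w2(p_+^2+p_-^2).$$
Let $q_\pm=(Y_\pm)_{aa}+(Y_\pm)_{bb}$, so that $q_++q_-=2/\eta$. Then
$$|\langle\dot A,\dot Y_\pm\rangle|=2|(\dot Y_\pm)_{ab}|\le2\,\|Y_\pm^{1/2}e_a\|\,\|Y_\pm^{1/2}e_b\|\,p_\pm\le q_\pm p_\pm .$$
Therefore
$$\|\dot B\|_F^2\le\sum_\pm\Big(q_\pm p_\pm-\frac w2p_\pm^2\Big)\le\frac{q_+^2+q_-^2}{2w}\le\frac2{\eta^2w}.\qquad∎$$

**Proving Fact 3.5.** For $\theta\ge0$, the heat kernel $e^{-\theta L}$ is doubly stochastic. So $e^{-\theta K}$ has nonnegative entries, and its columns sum to $e^{-\theta w}$. For $p>0$, let
$$Q(p)=(K+pI)^{-1}=\int_0^\infty e^{-\theta p}e^{-\theta K}\,d\theta .$$
The entries of $Q(p)$ are nonnegative and nonincreasing in $p$. In particular, $X$ is nonnegative.

(i) Comparing rows shows that $J=2\int_0^\infty e^{-\theta D}Ke^{-\theta K}d\theta$. For any vectors $x$ and $y$, Cauchy-Schwarz gives
$$y^{\mathsf T}D^{1/2}Jx\le2\Big(\int_0^\infty y^{\mathsf T}De^{-2\theta D}y\,d\theta\Big)^{1/2}\Big(\int_0^\infty x^{\mathsf T}K^2e^{-2\theta K}x\,d\theta\Big)^{1/2}=\|y\|\sqrt{x^{\mathsf T}Kx}.$$
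Hence $\|D^{1/2}Jx\|^2\le x^{\mathsf T}Kx$.

(ii) For a vector $\pi$ with positive entries, let $X^\pi$ be the matrix with rows $\pi_ue_u^{\mathsf T}Q(\pi_u)$. These rows have norm at most $1$, so $\kappa=\sup_\pi\|X^\pi\|$ is finite. For $0<p\le q$, the resolvent identity gives the entrywise inequalities
$$pq\,Q(p)Q(q)\le pq\,Q(p/2)Q(q)=pq\,\frac{Q(p/2)-Q(q)}{q-p/2}\le2p\,Q(p/2).$$
The $(u,v)$ entry of $X^\pi(X^\pi)^{\mathsf T}$ is the $(u,v)$ entry of the symmetric matrix $\pi_u\pi_vQ(\pi_u)Q(\pi_v)$. Taking $p$ to be the smaller of $\pi_u,\pi_v$ and $q$ the larger, we get, entrywise,
$$0\le X^\pi(X^\pi)^{\mathsf T}\le4\big(X^{\pi/2}+(X^{\pi/2})^{\mathsf T}\big).$$
The operator norm is monotone on nonnegative matrices, so $\kappa^2\le8\kappa$. Thus $\|X\|\le8$, and $\|J\|=2\|I-X\|\le18$.

(iii) For all $d>0$ we have $\sqrt d\,e^{-\theta d}\le(2e\theta)^{-1/2}$. Hence
$$\sum_u\frac{X_{uv}}{\sqrt{d_u}}=\int_0^\infty\sum_u\sqrt{d_u}\,e^{-\theta d_u}(e^{-\theta K})_{uv}\,d\theta\le\int_0^\infty\frac{e^{-\theta w}}{\sqrt{2e\theta}}\,d\theta=\frac{\Gamma(1/2)}{\sqrt{2ew}}\le\frac1{\sqrt w}.\qquad∎$$
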